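# Where the Anchor Drops: Anchors for Arbitrary Classifiers on Sums of Gaussian Word Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchors (Ribeiro et al., 2018) explains the prediction of a text classifier by a short list of words that keep it stable when the other words are deleted at random. Lopardo et al. (2023) described its output for if-then rules and linear models, and conjectured that on any differentiable classifier it picks the words with the largest IDF-weighted partial derivatives. We determine what Anchors computes on long documents for *every* classifier that reads the sum of the word vectors, when these vectors are Gaussian. Nothing is assumed about dimension, depth, weights or smoothness. On $b$ words, the natural length of an anchor is $\sqrt{b/\log b}$. At this scale, exhaustive Anchors finds the nearest high-confidence point of a Gaussian smoothing of the classifier, whereas beam search follows the gradient flow of the same function. The conjecture fails for both, already with two neurons, and beam search can be arbitrarily far from optimal. Finally, $O(b)$ label queries suffice to find an anchor no longer than the exhaustive one, with an arbitrarily small loss of precision.

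## 1 INTRODUCTION

A post-hoc explainer is needed when a model is too complex to be inspected. Yet explainers are mostly understood on models that need no explanation. Anchors is a case in point. It looks for a shortest set of words whose presence preserves the prediction with high probability. On a linear model, it ranks the words by their coefficient times their inverse document frequency (IDF), and keeps the first ones (Lopardo et al., 2023).

That analysis leaves three questions open. Which words are selected when the model is a neural network? Does the beam search used in practice agree with the exhaustive search used in theory? And if it does not, can the exhaustive anchor be matched efficiently? We answer all three in a random model of the document that leaves the classifier unrestricted.

Section 2 describes the model. Section 3 gives the limits of exhaustive Anchors and of beam search, and Section 4 an efficient algorithm. Section 5 applies the results to neural networks, and Section 6 concludes.

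**Contributions.** Our main restrictions are that the word vectors are independent Gaussians, that the classifier sees only their number and their sum, and that the document is long. Under these assumptions:

- the precision of all short anchors is governed by a few directions of a smoothed classifier, however many directions the classifier itself uses (Theorem 1);
- exhaustive Anchors solves a nearest-point problem, which gives both its length and its words (Theorem 2);
- beam search follows a normalized gradient flow, even with a very wide beam (Theorem 3);
- a model-agnostic algorithm with $O(b)$ queries matches the length of the exhaustive anchor, with arbitrarily small slack in precision (Theorem 4);
- the gradient conjecture is false (Proposition 2), and beam search can lose an arbitrarily large factor in length (Proposition 3).

All proofs are in the Appendix.

**Related work.** The closest work is Lopardo et al. (2023). We use their description of the sampling and their exhaustive version of the algorithm.

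Anchors are also studied under the name of probabilistic sufficient reasons. In the worst case, their minimal size is hard to approximate for neural networks (Wäldchen et al., 2021) and even for decision trees (Kozachinskiy, 2023). Linear models are tractable with slack in precision (Subercaseaux et al., 2025). Theorem 4 gives a guarantee of this type for arbitrary classifiers, on random documents. Blanc et al. (2021) treat arbitrary models on random inputs, but their bound is polynomial in the average certificate complexity rather than relative to the optimum for the instance. They also observe that greedy search fails on parities. Bassan et al. (2026) show that the precision is in general neither monotone nor submodular, so the usual analyses of greedy search do not apply.

Several of our tools come from elsewhere. Our smoothed classifier is of the kind used in randomized smoothing (Cohen et al., 2019). Finding relevant directions from gradients at random points is the idea behind active subspaces (see Zahm et al., 2020) and behind the algorithms of De et al. (2021) and Diakonikolas et al. (2024). Our algorithm also borrows the net search of De et al. These works control an average error. We need control outside an event of exponentially small probability, since Anchors optimizes over exponentially many sets. Lemma B.1 is a Gaussian analogue of the tail bound for read-$k$ families (Gavinsky et al., 2015). The last step in the proof of Theorem 3 follows the theory of curves of maximal slope (Ambrosio et al., 2005).

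## 2 ANCHORS ON POOLED WORD VECTORS

### 2.1 Setting and notation

The document $\xi$ has $b$ distinct words, with vectors $w_1,\dots,w_b\in\mathbb R^r$. A subset $T\subseteq[b]$ stands for the document in which only the words of $T$ are kept. We consider classifiers
$$f(T)=H\Big(|T|,\sum_{i\in T}w_i\Big)\in\{0,1\},$$
where **$H$ is any measurable function**. This form includes every feed-forward network on non-normalized TF-IDF: $w_i$ is the first-layer column of word $i$ multiplied by its IDF $v_i$, and $H$ is the rest of the network. It also includes every model acting on averaged embeddings.

The function $H$ is fixed and the document is random:
$$w_i=\mu+\Lambda g_i,\qquad g_1,\dots,g_b\ \text{ i.i.d. }\ \mathcal N(0,\mathrm{Id}_r).$$
The vector $\mu$ and the matrix $\Lambda$ are arbitrary. All probabilities are conditional on the mean $\bar g=\frac1b\sum_ig_i$, whose value is also arbitrary. Throughout, $Z$ is an independent standard Gaussian vector and
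$$\ell:=\sqrt{b/\log b}.$$

We let $b\to\infty$, and "with high probability" (w.h.p.) means with probability $1-o(1)$. In Theorems 1 to 4, **all estimates are uniform in $r,\mu,\Lambda,\bar g$ and $H$**, each of which may depend on $b$.

For $\theta\in\mathbb R^r$, we write $\mathrm{Top}_k(\theta)$ for the $k$ words with the largest $\langle\theta,g_i\rangle$. The Jaccard similarity is $\mathrm{Jac}(A,A')=|A\cap A'|/|A\cup A'|$.

### 2.2 Precision and search

An *anchor* is a set $A\subseteq[b]$, which we allow to be empty. A perturbed sample $T$ contains $A$, and contains each other word independently with probability $1/2$ (Lopardo et al., 2023, Proposition 1). We explain the label $1$, so the *precision* is $\mathrm{Prec}(A)=\mathbb E_Tf(T)$.

Given $\varepsilon\in(0,1)$, *exhaustive Anchors* considers the shortest anchors with precision at least $1-\varepsilon$. Among them it returns one with the highest precision, denoted $A^\star$.

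*Beam search* of width $B$ starts from the empty anchor. At each step it estimates the precision of all one-word extensions of its current anchors and keeps the best $B$. It stops when one of them reaches $1-\varepsilon$. We assume that $B\le\ell$ and that the estimates have error $o(1/\ell)$. By Hoeffding's inequality, $b\log b$ samples per candidate ensure this w.h.p.

### 2.3 The smoothed classifier

**Definition 1 (Smoothed classifier).** Let $\sigma_n=\sqrt{n(1-n/b)}$ and $F_n(y)=H\big(n,\,n(\mu+\Lambda\bar g)+\sigma_n\Lambda y\big)$. For $N\sim\mathrm{Bin}(b,1/2)$, set
$$Q(z):=\mathbb E\,F_N(Z+z),\qquad z\in\mathbb R^r.$$
The *displacement* of an anchor is $z_A:=b^{-1/2}\sum_{i\in A}(g_i-\bar g)$.

Thus $Q(z)$ is the probability of a positive label when the perturbed sample is replaced by a Gaussian and shifted by $z$. Gaussian integration by parts gives
$$|\nabla Q|\le1,\qquad\|\nabla^2Q\|_{\rm op}\le1,\tag{1}$$
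however irregular $H$ is. We write $\nu=\nabla Q/|\nabla Q|$, and
$$Q^*(\rho):=\max_{|z|\le\rho}Q(z),\qquad\Delta:=\inf\{|z|:Q(z)\ge1-\varepsilon\}.$$

## 3 ANALYSIS ON ARBITRARY CLASSIFIERS

### 3.1 The precision

When $r$ is large, no central limit theorem applies to the perturbed samples, and $z_A$ can have a huge norm. Nevertheless, only a few of its coordinates matter. We write $P_W$ for the orthogonal projection on a subspace $W$.

**Theorem 1 (Precision is low-dimensional).** *For every $R\ge1$ there are $c,C>0$ with the following property. For every integer $1\le d\le\sqrt b$, there is a deterministic subspace $V_d$ of dimension at most $d$ such that, w.h.p.,*
$$\max_{|A|\le R\ell}\big|\mathrm{Prec}(A)-Q(P_{V_d}z_A)\big|\le C\big(d^{-c}+(\log b)^{-1/2}\big).$$

So **at any given accuracy, Anchors sees a bounded number of directions of the classifier**. The next results use a slightly larger deterministic subspace $V$, of dimension at most $b^{1/20}$, which is constructed in the Appendix. We write $P=P_V$.

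### 3.2 Exhaustive Anchors

The length of $A^\star$ is unstable when $1-\varepsilon$ is nearly a critical value of $Q$. The following definition excludes this case.

**Definition 2 (Regular threshold).** Let $0<\eta\le1/4$ and $R\ge1$. The threshold $\varepsilon$ is *$(\eta,R)$-regular* if $\eta\le\Delta\le R$, and $|\nabla Q(z)|\ge\eta$ whenever $|z|\le\Delta+\eta$ and $|Q(z)-(1-\varepsilon)|\le\eta$.

**Proposition 1 (Most thresholds are regular).** *For every classifier, the thresholds that satisfy $0<\Delta\le R$ and are not $(\eta,R)$-regular have Lebesgue measure at most $6R\sqrt\eta$.*

**Theorem 2 (Limit of exhaustive Anchors).** *Fix $R$ and $\eta$. The following statements hold w.h.p.*

*(a) Uniformly in $k\le R\ell$, we have $\max_{|A|=k}\mathrm{Prec}(A)=Q^*(k/\ell)+o(1)$.*

*(b) If $\varepsilon$ is $(\eta,R)$-regular, then $|A^\star|=(\Delta+o(1))\,\ell$. Moreover, there is a unit vector $\theta\in V$ such that*
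$$Q(\Delta\theta)=1-\varepsilon+o(1),\qquad\theta=\nu(\Delta\theta)+o(1),\qquad\mathrm{Jac}\big(A^\star,\mathrm{Top}_{|A^\star|}(\theta)\big)=1-o(1).$$

That is, **exhaustive Anchors finds the nearest point at which the smoothed classifier is confident, and returns the words that push hardest toward it.** The words are indeed ranked by a gradient. But it is the gradient of the smoothed classifier, taken at the point to which the anchor itself moves the samples.

### 3.3 Beam search

**Theorem 3 (Limit of beam search).** *Fix $R$ and $\eta$. Assume that the equation*
$$z'(t)=\nu(z(t)),\qquad z(0)=0,$$
*has a solution on $[0,R]$ along which $|\nabla Q|\ge\eta$. Then w.h.p., uniformly over all anchors $A$ of length $k\le R\ell$ that enter the beam,*
$$Pz_A=z(k/\ell)+o(1),\qquad\mathrm{Prec}(A)=Q(z(k/\ell))+o(1).$$
*In particular, if $Q(z(t_\varepsilon))=1-\varepsilon$ for some $t_\varepsilon\in(0,R)$, then beam search returns an anchor of length $(t_\varepsilon+o(1))\,\ell$.*

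**Exhaustive search pays the straight-line distance to the confident region, while beam search pays the length of the path of steepest ascent.** Widening the beam from $1$ to $\ell$ does not change the limit.

## 4 MATCHING EXHAUSTIVE ANCHORS WITH FEW QUERIES

Theorem 1 reduces the search to a few directions, but a model-agnostic method sees neither these directions nor the word vectors. It can still recover the corresponding word scores. To do so, we freeze a random fifth of the document and regress the label on the presence of the other words, in the manner of LIME (Ribeiro et al., 2016).

**Algorithm 1.** The inputs are $b$, $\varepsilon$, a slack $\delta$ and an integer $K$. Put $\kappa=\lfloor b/5\rfloor$.

1. For $l=1,\dots,K$:
   - Draw a uniform set $S_l$ of $\kappa$ words. Draw $n_l\sim\mathrm{Bin}(b,1/2)$ conditioned on $|n_l-b/2|\le b^{2/3}$, and put $\pi_l=(n_l-\kappa)/(b-\kappa)$.
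   - Query $Kb$ independent uniform sets $T\supseteq S_l$ of size $n_l$.
   - Let $\beta_l\in\mathbb R^b$ be the average over these queries of $(b-\kappa-1)f(T)u'_T$, where
$$u'_T=\frac{\mathbf 1_{T\setminus S_l}-\pi_l\mathbf 1_{[b]\setminus S_l}}{\sqrt{(b-\kappa)\pi_l(1-\pi_l)}}.$$
2. For every $\omega\in(K^{-2}\mathbb Z\cap[-1,1])^K$, rank the words of $\mathcal C=[b]\setminus\bigcup_lS_l$ by decreasing score $\sum_l\omega_l\beta_l$.
3. Estimate the precision of every prefix of length at most $\sqrt b$ of every ranking, with $\lceil\log^2b\rceil$ samples each. Return a shortest prefix whose estimate is at least $1-\varepsilon-\delta/2$, if there is one.

For fixed $K$, this takes $O(b)$ queries and $O(b^2)$ operations.

**Theorem 4 (Optimal length with $O(b)$ queries).** *For all $R\ge1$ and $\delta>0$, there are $K$ and $b_0$ such that the following holds with probability at least $1-\delta$ whenever $b\ge b_0$. If $|A^\star|\le R\ell$, then Algorithm 1 returns an anchor $A$ with*
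$$|A|\le|A^\star|\qquad\text{and}\qquad\mathrm{Prec}(A)\ge1-\varepsilon-\delta.$$

Hence **a near-optimal anchor can be read off a combination of boundedly many linear explanations, whatever the classifier.** We have not tried to make the constants practical.

**Remark 1.** Independence of the word vectors is not enough for such a result. Take $w_i\sim\mathrm{Bernoulli}(b^{-2/3})$. Let $f(T)=1$ if $T=[b]$, or if $|T|\le0.6b$ and $\sum_{i\in T}w_i\ge0.9b^{1/3}$. W.h.p., the words with $w_i=1$ form an anchor of length $O(b^{1/3})$ and precision $1-o(1)$. However, any fixed $T\ne[b]$ is positive with probability $e^{-\Omega(b^{1/3})}$, by Chernoff's bound. So w.h.p. an algorithm making polynomially many queries returns the set that it would return if all these answers were negative. That set is independent of the document. W.h.p. it has length at least $b-1$ or precision at most $1/4+o(1)$.

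## 5 CONSEQUENCES FOR NEURAL NETWORKS

Suppose that $f(T)=1$ exactly when $h(\sum_{i\in T}w_i)>0$, for a differentiable score $h$. Let $\lambda_i$ be the partial derivative of the score at $\xi$ with respect to the TF-IDF coordinate of word $i$. Then $\lambda_iv_i=\langle\nabla h(\sum_jw_j),w_i\rangle$. In the form tested by Lopardo et al. (2023, Section 5), the gradient conjecture says that the anchor $A$ has high Jaccard similarity with the $|A|$ words of largest $\lambda_iv_i$.

For linear $h$, the direction $\nu$ is constant and our theorems give exactly this ranking. But the conjecture already fails for a smooth conjunction of two linear tests. In this section we take $r=2$, $\mu=0$ and $\Lambda=\mathrm{Id}$, and we fix $\zeta=\sqrt b\,\bar g$. Before conditioning, $\zeta$ is standard Gaussian.

**Proposition 2 (Failure of the gradient conjecture).** *Let $h(x)=2-e^{-x_1}-e^{-x_2}$. Assume that $\zeta_1,\zeta_2$ are positive and distinct, and that $\Phi(\zeta_1)\Phi(\zeta_2)<1-\varepsilon$, where $\Phi$ is the Gaussian distribution function. Let $A$ be the output of exhaustive Anchors or of beam search. Then w.h.p. the Jaccard similarity between $A$ and the $|A|$ words of largest $\lambda_iv_i$ is $o(1)$.*

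In the limit, the condition on $\zeta$ holds for a proportion at least $1-4\varepsilon^2$ of the positively classified documents. For the default $\varepsilon=0.05$, **the anchor and the gradient ranking are asymptotically disjoint on at least 99% of them.** Each realization is an ordinary TF-IDF network on a dictionary of $b$ words, so the counterexample stands outside our random model as well.

**Proposition 3 (Beam search can be far from optimal).** *Let $\varepsilon=0.05$. For every large $L$, there is a ReLU network of constant size with the following property. For all $\zeta$ in a neighborhood of $0$ that does not depend on $b$, the document is classified as positive, and w.h.p. $|A^\star|\le12\ell$ while beam search needs more than $L\ell$ words.*

## 6 CONCLUSION

For Gaussian word vectors, a single smooth function describes Anchors on every classifier of the pooled document. Exhaustive search projects onto one of its superlevel sets, and beam search climbs its gradient. The gradient of the model at the document need not predict either output, and a linear number of queries closes the gap between the two searches.

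The results are asymptotic, and the convergence is slow. They do not cover repeated words, models that use word order, or beam search with coarse precision estimates. A natural next question is where tractability ends between Gaussian vectors and the rare keywords of Remark 1.

---

# Appendix

**Organization of the Appendix.** Section A proves the results of the paper. It relies on three lemmas from Section B, which uses only the notation below and can be read first.

**Notation.** Let $G$ be the matrix with columns $g_i$. For $0<|T|=n<b$ and $A\subseteq[b]$, put
$$u_T=\frac{\mathbf 1_T-\frac nb\mathbf 1}{\sigma_n},\qquad x_A=\frac{\mathbf 1_A-\frac{|A|}b\mathbf 1}{\sqrt b}.$$
Then $|u_T|=1$, $|x_A|^2\le|A|/b$, $f(T)=F_n(Gu_T)$ and $z_A=Gx_A$. Precisions and rankings depend only on the $F_n$ and on the restriction of $G$ to $\mathbf 1^\perp$, which is independent of $\bar g$. We may therefore treat the $F_n$ as deterministic and $G$ as a matrix of independent standard Gaussians.

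For measurable $F:\mathbb R^r\to[0,1]$ and $x\in\mathbb R^b$ with $|x|\le1$, define
$$Q_F(z)=\mathbb EF(Z+z),\qquad\Psi_F(x)=\mathbb E_ZF\big(Gx+\sqrt{1-|x|^2}\,Z\big),\qquad\Psi_n=\Psi_{F_n}.$$

We write $\|\cdot\|_q$ for the $L^q$ norm. By Markov's inequality, if $o(e^q)$ random variables each have $L^q$ norm at most $\tau$, then w.h.p. they are all bounded by $e\tau$. We call this the *moment union bound*. Constants $c,C$ may depend on $R$ and $\eta$, and $b$ is always large.

## A PROOFS

Under an anchor of length $k\le\sqrt b$, the sample has length $N_k\sim k+\mathrm{Bin}(b-k,1/2)$. Let $p_k$ be the law of $N_k$, and put $\bar F_k=\sum_np_k(n)F_n$ and $Q_k=Q_{\bar F_k}$, so that $Q_0=Q$. The total variation distance between $N_k$ and $N_{k+1}$ is half the largest atom of $\mathrm{Bin}(b-k-1,1/2)$. Hence
$$\|\bar F_k-\bar F_{k'}\|_\infty\le|k-k'|/\sqrt b,\tag{2}$$
and the same bound holds for $Q_k-Q_{k'}$ and its gradient.

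Let $\mathcal I=\{n:|n-b/2|\le b^{2/3}\}$, so that $\mathbb P(N_k\notin\mathcal I)\le2e^{-cb^{1/3}}$. For a sample $T\supseteq A$ with $|A|=k$, and $n\in\mathcal I$,
$$\mathbb E\big[u_T\,\big|\,|T|=n\big]=c_nx_A,\qquad c_n=\frac{\sqrt b\,(b-n)}{(b-k)\sigma_n}=1+O(b^{-1/3}).\tag{3}$$

**The subspaces.** Adapted subspaces are defined in Section B.2. Let $V_d$ be a subspace of dimension at most $d$ that is $d$-adapted to $\bar F_0$. Next, put $d_0=\lceil b^{1/50}\rceil$. For each multiple $k\in[0,\sqrt b]$ of $\lfloor\sqrt b/d_0\rfloor$, take a subspace of dimension at most $d_0$ that is $d_0$-adapted to $\bar F_k$. Let $V$ be their sum. Then $\dim V\le b^{1/20}$. By (14) below, uniformly for bounded $z$,
$$\nabla Q(z)=P\nabla Q(z)+o(1),\qquad Q(z)=Q(Pz)+o(1).\tag{4}$$

### A.1 Proof of Theorem 1: Precision is low-dimensional

Take $q=\lceil2R\ell\log b\rceil$. There are $o(e^q)$ anchors of length at most $R\ell$. For each of them, $x_A$ and all $c_nx_A$ with $n\in\mathcal I$ have norm at most $2R/\sqrt q$.

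Fix $A$ of length $k\le R\ell$ and $n\in\mathcal I$. Lemma B.1, with the blocks $A$ and $[b]\setminus A$, gives
$$\big\|\mathbb E_T[f(T)\mid|T|=n]-\Psi_n(c_nx_A)\big\|_q\le C\sqrt{q/b}.$$
Lemma B.2(ii) and (3) give $\|\Psi_n(c_nx_A)-\Psi_n(x_A)\|_q\le Cb^{-c}$. Averaging over $n$, we obtain
$$\|\mathrm{Prec}(A)-\Psi_{\bar F_k}(x_A)\|_q\le Cb^{-c}.$$
By (2), replacing $\bar F_k$ with $\bar F_0$ costs at most $R/\sqrt{\log b}$. Lemma B.2(i) with $W=V_d$ and the moment union bound finish the proof. ∎

We record a sharper version. Replace $\bar F_k$ with $\bar F_{k'}$, for the nearest $k'$ used in the construction of $V$. Apply Lemma B.2(i) with $W=V$, and replace $Q_{k'}$ with $Q_k$. Each replacement costs at most $1/d_0$. Thus w.h.p., for all $A$ of length $k\le R\ell$,
$$\mathrm{Prec}(A)=Q_k(Pz_A)+O(b^{-c})=Q(Pz_A)+o(1).\tag{5}$$

### A.2 Proof of Proposition 1: Most thresholds are regular

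View $\Delta$ as a nondecreasing function of $t=1-\varepsilon\in\mathbb R$. By (1), the levels with $0<\Delta(t)\le2\sqrt\eta$ lie in $(Q(0),Q(0)+2\sqrt\eta]$.

Any other irregular level with $0<\Delta(t)\le R$ has a point $z$ with $|z|\le\Delta(t)+\eta$, $Q(z)\ge t-\eta$ and $|\nabla Q(z)|<\eta$. Move $z$ toward the origin by $\min(|z|,\sqrt\eta)$. The new point has norm at most $\Delta(t)-\sqrt\eta/2$, and by (1) its value is at least $t-2\eta$.

Thus $D=\min(\Delta,R)$ satisfies $D(t)-D(t-2\eta)\ge\sqrt\eta/2$ at these levels. This difference is nonnegative everywhere and its integral over $\mathbb R$ is at most $2\eta R$. So these levels have measure at most $4R\sqrt\eta$. ∎

### A.3 Proof of Theorem 2: Limit of exhaustive Anchors

We work on the events of (5) and of Lemma B.3 for $W=V$, both with $R+1$ in place of $R$. By Lemma B.3(i) and (ii), the set $\{Pz_A:|A|=k\}$ is at Hausdorff distance $O(b^{-1/10})$ from the ball of $V$ of radius $\rho_k=k/\ell+o(1)$. Together with (4) and (5), this proves (a).

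For (b), put $t=1-\varepsilon$, so that $Q^*(\Delta)=t$. A step of size $s\le\eta$ along a gradient of norm at least $\eta$ increases $Q$ by at least $\eta s/2$. Applying this at maximizers of $Q$ on the balls of radii $\Delta$ and $\Delta-s$ gives
$$Q^*(\Delta+s)\ge t+\eta s/2,\qquad Q^*(\Delta-s)\le t-\eta s/2.$$
(If the second maximum is below $t-\eta$, the second inequality is immediate.) By (a), the length $k=|A^\star|$ is $(\Delta+o(1))\ell$, and $\mathrm{Prec}(A^\star)=t+o(1)$.

Let $z=Pz_{A^\star}$. Then $|z|\le\Delta+o(1)$ and $Q(z)=t+o(1)$, so $|\nabla Q(z)|\ge\eta$. By (2) and (4), the vector $y=P\nabla Q_k(z)$ equals $\nabla Q(z)+o(1)$. Put $\theta=y/|y|$.

For $s\in[0,1]$, the point $z+s(\rho_k\theta-z)$ is within $O(b^{-1/10})$ of $Pz_A$ for some $A$ of length $k$. Since $A^\star$ maximizes the precision at length $k$, the first equality in (5) and Taylor's formula give
$$s|y|\big(\rho_k-\langle\theta,z\rangle\big)-Cs^2\le Cb^{-c}.$$
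Choosing $s=b^{-c/2}$ yields $\langle\theta,z\rangle\ge\rho_k-Cb^{-c/2}$. Lemma B.3(iii) now gives the Jaccard estimate. Finally, (15) gives $z=\Delta\theta+o(1)$, which implies the two other estimates. ∎

### A.4 Proof of Theorem 3: Limit of beam search

Write $\partial_i(A)=\mathrm{Prec}(A\cup\{i\})-\mathrm{Prec}(A)$. The relevant gains have order $1/\ell$, far below the error in (5). We control them on average over sets of extreme words. Such sets are rare, and this pays for most of the union bound.

**Lemma A.1 (Marginal gains).** *Fix $\gamma\in(0,1)$ and let $m=\lceil R\ell/\gamma\rceil$. W.h.p., for all disjoint $A,J$ with $|A|\le R\ell$, $|J|=m$ and $|Pz_J|\ge(1-\gamma)m/\ell$,*
$$\Big|\sum_{i\in J}\partial_i(A)-\langle\nabla Q(Pz_A),Pz_J\rangle\Big|\le4\sqrt\gamma\,\frac m\ell.$$

*Proof.* In this proof, constants may depend on $\gamma$. Fix disjoint $A,J$ of the stated sizes, and let $T$ be a sample for $A$. Put $k=|A|$, $n=|T|$ and $j=|T\cap J|$. Then
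$$\sum_{i\in J}\partial_i(A)=\mathbb E_T[(2j-m)f(T)].$$
Let $D=[b]\setminus(A\cup J)$ and $\pi=(n-k)/(b-k)$. For $n\in\mathcal I$, a direct computation gives $\mathbb E[u_T\mid n,j]=c_nx_A+s\tilde x$, where
$$\tilde x=\frac{\mathbf 1_J-\frac m{|D|}\mathbf 1_D}{\sqrt b},\qquad s=\frac{\sqrt b\,(j-m\pi)}{m\sigma_n}.$$
Here $|s|\le3$, $\tilde x\perp x_A$, $|\tilde x|^2\le2m/b$ and $|\tilde x-x_J|=O(m/b)$. Up to a deterministic $o(1)$, the sum of the gains equals $X+Y$, where
$$X=\mathbb E_T\big[(2j-m)\big(f(T)-\Psi_n(c_nx_A+s\tilde x)\big)\mathbf 1_{n\in\mathcal I}\big],\qquad Y=\mathbb E_T\big[(2j-m)\Psi_n(c_nx_A+s\tilde x)\mathbf 1_{n\in\mathcal I}\big].$$

*The term $X$.* Condition on the sums of the $g_i$ over the blocks $A,J,D$. These sums determine $z_J$. The variable $X$ is a linear combination of variables covered by Lemma B.1, with total absolute weight at most $\mathbb E|2j-m|\le\sqrt m$. By convexity, the conditional expectation of $e^{tX}$ is at most $e^{t^2m/b}$. Therefore $|X|>3\sqrt\gamma\,m/\ell$ has conditional probability at most
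$$2\exp\big(-\tfrac94\gamma\,m\log b\big).$$

The vector $Pz_J$ is a centered Gaussian with covariance at most $(m/b)P$, and $\dim V=o(m)$. So $|Pz_J|\ge(1-\gamma)m/\ell$ has probability at most
$$\exp\big(-(\tfrac12(1-\gamma)^2-o(1))\,m\log b\big).$$

The number of pairs $(A,J)$ is at most $(b+1)^{R\ell}\binom bm\le\exp((\gamma+\frac12+o(1))m\log b)$. Since
$$\gamma+\tfrac12-\tfrac12(1-\gamma)^2-\tfrac94\gamma\le-\tfrac14\gamma,$$
w.h.p. $|X|\le3\sqrt\gamma\,m/\ell$ for all the pairs in the statement.

*The term $Y$.* Take $q=\lceil3m\log b\rceil$. There are $o(e^q)$ pairs, and $|x_A|+|\tilde x|\le C/\sqrt q$.

Condition on $Gx_A$, which is independent of $G\tilde x$. Put $a=(1-c_n^2|x_A|^2)^{1/2}$ and $\varphi(y)=F_n(c_nGx_A+ay)$. For $|s|\le3$, the Hermite expansion of $\varphi$ gives
$$\Psi_n(c_nx_A+s\tilde x)=\sum_{p\ge0}\Big(\frac{s|\tilde x|}a\Big)^p\varphi^{(p)}\Big(\frac{G\tilde x}{|\tilde x|}\Big).$$
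By hypercontractivity, the term of degree $p$ has $L^q$ norm at most $(C|s|)^p$. Hence there is a variable $\Gamma_n$, not depending on $s$, such that
$$\|\Gamma_n\|_q\le C,\qquad\big\|\Psi_n(c_nx_A+s\tilde x)-\Psi_n(c_nx_A)-s\Gamma_n\big\|_q\le Cs^2.\tag{6}$$
For small $|s|$, the second bound follows by summing the series. For the remaining $s$, it follows from $0\le\Psi_n\le1$.

Given $n$, the variable $j$ is hypergeometric with mean $m\pi$. Its moments give
$$\mathbb E\big|\mathbb E[2j-m\mid n]\big|\le\frac m{\sqrt{b-k}}=o(1),\qquad\mathbb E\big[|2j-m|s^2\mathbf 1_{n\in\mathcal I}\big]=O(m^{-1/2}),$$
and, uniformly in $n\in\mathcal I$,
$$\mathbb E[(2j-m)s\mid n]=\frac{2\sqrt b\,\mathrm{Var}(j\mid n)}{m\sigma_n}=1+o(1).$$
Thus (6) implies $\|Y-\Gamma\|_q=o(1)$, where $\Gamma=\sum_{n\in\mathcal I}p_k(n)\Gamma_n$.

To identify $\Gamma$, now fix a deterministic $s\in[0,1]$. Lemma B.2 and (2) show that
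$$\Big\|\sum_{n\in\mathcal I}p_k(n)\Psi_n(c_nx_A+s\tilde x)-Q(Pz_A+sPz_J)\Big\|_q=o(1).$$
Subtract the case $s=0$, and use (1), (6) and the Gaussian moment bound $\|\,|Pz_J|^2\|_q\le C$. For each fixed $s\in(0,1]$, we get
$$\|\Gamma-\langle\nabla Q(Pz_A),Pz_J\rangle\|_q\le Cs+o(1),$$
uniformly in $(A,J)$. The left side does not depend on $s$, so it is $o(1)$. The moment union bound completes the proof. ∎

**Each step is nearly steepest.** An anchor in the beam has ancestors $\emptyset=A_0\subset A_1\subset\cdots$, with $|A_k|=k$. Since $A_{k+1}$ was kept, at most $\ell$ words have a gain at $A_k$ that exceeds the gain of the chosen word by more than twice the estimation error. Let $E$ consist of these words together with $A_k$, so that $|E|\le(R+1)\ell$.

Put $y_k=Pz_{A_k}$. Let $\theta$ be the direction of $P\nabla Q(y_k)$, or any unit vector of $V$ if this vector vanishes. Fix $\gamma$, and choose a set $J$ of $m$ words in $\mathrm{Top}_{m+|E|}(\theta)\setminus E$. Lemma B.3(i), with a larger constant $R$, gives
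$$\langle\theta,z_J\rangle\ge\rho_{m+|E|}-\rho_{|E|}-o(1)=m/\ell-o(1).$$
Lemma A.1 therefore applies, and the average gain over $J$ is at least $(|P\nabla Q(y_k)|-4\sqrt\gamma-o(1))/\ell$. No word of $J$ beats the chosen word by more than $o(1/\ell)$. Using (4) and letting $\gamma\to0$ slowly, we find that w.h.p., uniformly,
$$\mathrm{Prec}(A_{k+1})-\mathrm{Prec}(A_k)\ge\big(|\nabla Q(y_k)|-o(1)\big)/\ell.\tag{7}$$

**Convergence to the flow.** By Lemma B.3(i), (5) and (7), there is a sequence $\tau\to0$ such that w.h.p., for all ancestors with $j<k\le R\ell$,
$$|y_k-y_j|\le\frac{k-j}\ell+\tau,\qquad Q(y_k)-Q(y_j)\ge\frac1\ell\sum_{i=j}^{k-1}|\nabla Q(y_i)|-\tau.$$
Cut the steps into blocks of length $s\ell$, where $s=\lceil\ell\sqrt\tau\rceil/\ell\to0$. On a block from $j$ to $k$, these inequalities and (1) give
$$|y_k-y_j|\le s+s^2,\qquad\langle\nabla Q(y_j),y_k-y_j\rangle\ge s|\nabla Q(y_j)|-Cs^2.$$

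Let $e_j=|y_j-z(j/\ell)|$, and suppose that $e_j\le\eta/2$. Then $|\nabla Q(y_j)|\ge\eta/2$, so (15) gives
$$y_k-y_j=s\,\nu(y_j)+O(s^{3/2}).$$
Moreover, $|\nu(y_j)-\nu(z(j/\ell))|\le2e_j/\eta$ and $z(k/\ell)-z(j/\ell)=s\,\nu(z(j/\ell))+O(s^2)$. Hence
$$e_k\le(1+Cs)e_j+Cs^{3/2}.$$
Since $e_0=0$, induction over the at most $R/s$ blocks gives $e_k=O(\sqrt s)$ at their endpoints. The same bound then holds at all steps. The estimate on the precision follows from (5). The estimate on the length follows because $t\mapsto Q(z(t))$ has derivative at least $\eta$. ∎

### A.5 Proof of Theorem 4: Optimal length with $O(b)$ queries

Here $K$ is large and fixed, and $\gamma=K^{-1/16}$. The constants $C$ do not depend on $K$.

**Step 1: each regression is nearly linear in the word vectors.** Fix a round and drop the index $l$. For $T\supseteq S$ with $|T|=n$,
$$u_T=\alpha u_S+\sqrt{1-\alpha^2}\,u'_T,\qquad\alpha^2=\frac{\kappa(b-n)}{n(b-\kappa)}=\frac14+o(1).$$
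Let $\Pi$ be the projection on the vectors that vanish on $S$ and sum to zero. Then $\mathbb E u'_T=0$ and $\mathbb E\,u'_Tu_T'^\top=\Pi/(b-\kappa-1)$. Moreover, $G\Pi$ is independent of $Gu_S$.

Condition on $S$, $n$ and $Gu_S$. Then $f(T)=\varphi(Gu'_T)$, where $\varphi(y)=F_n(\alpha Gu_S+\sqrt{1-\alpha^2}\,y)$. The linear Hermite component of $\varphi$ is $\langle a,\cdot\rangle$, with $a=a_{F_n,\alpha}(Gu_S)$ as in Section B.2. Therefore
$$(b-\kappa-1)\,\mathbb E_T[f(T)u'_T]=\Pi G^\top a+e,$$
where $e$ comes from the components of degree at least two.

Let $\varrho=\langle u'_T,u'_{T'}\rangle$ for independent $T,T'$. This is a centered hypergeometric variable divided by a number of order $b$. So
$$\mathbb E|e|^2=(b-\kappa-1)^2\sum_{p\ge2}\|\varphi^{(p)}\|_2^2\,\mathbb E\varrho^{p+1}\le b^2\,\mathbb E|\varrho|^3\le C\sqrt b.$$
By Cauchy–Schwarz, $b^{-1/2}\sum_{i\in A}|e_i|\le\sqrt{R\ell/b}\,|e|$ for all $|A|\le R\ell$. This is $o(1)$ w.h.p., since $\ell=o(\sqrt b)$.

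Each coordinate of $\beta$ averages $Kb$ variables bounded by $C\sqrt b$. By Hoeffding's inequality, all the sampling errors are w.h.p. at most $C\sqrt{(\log b)/K}$.

In summary, for $i\in\mathcal C$ we can write $\beta_l(i)=\langle a_l,g_i\rangle+\mathrm{const}_l+\mathrm{err}_l(i)$, where w.h.p.
$$\max_{A\subseteq\mathcal C,\ |A|\le R\ell}\ \frac1{\sqrt b}\sum_{i\in A}|\mathrm{err}_l(i)|\le C\gamma^8.\tag{8}$$

**Step 2: the vectors $a_l$ reach every relevant point.** Let $M=\mathbb E\,a_1a_1^\top$ and $\widehat M=K^{-1}\sum_la_la_l^\top$. Averaging (13) over $n\in\mathcal I$ and using Jensen's inequality, we get, for $|z|,|z'|\le R$,
$$|Q(z)-Q(z')|\le C|M^{1/2}(z-z')|+o(1).\tag{9}$$

Given the sets $S_l$, the vectors $Gu_{S_l}$ are standard Gaussians with correlations $\langle u_{S_l},u_{S_{l'}}\rangle$. For $l\ne l'$, these correlations have mean square $1/(b-1)$. The $n_l$ are independent and $|a_l|\le1$, so (11) gives
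$$\mathbb E\|\widehat M-M\|_{\rm HS}^2\le K^{-1}+o(1).$$
Hence $\|\widehat M-M\|_{\rm HS}\le\gamma^4$ with probability at least $1-\gamma^8-o(1)$. Assume that this event holds.

For $|z|\le R$, set $y=(M+\gamma^2\mathrm{Id})^{-1}z$. Then
$$|y|\le R\gamma^{-2},\qquad|My|\le|z|,\qquad|M^{1/2}(z-My)|\le R\gamma,\qquad|\widehat My-My|\le R\gamma^2.$$
Round the numbers $\langle a_l,y\rangle/K$ toward zero to multiples $\omega_l$ of $K^{-2}$. For large $K$, the vector $\omega$ is among those tried by the algorithm. The point $\hat z=\sum_l\omega_la_l$ is within $1/K$ of $\widehat My$. By (1) and (9),
$$\sum_l|\omega_l|\le R\gamma^{-2},\qquad|\hat z|\le|z|+C\gamma,\qquad Q(\hat z)\ge Q(z)-C\gamma-o(1).\tag{10}$$

**Step 3: a prefix realizes $\hat z$.** W.h.p. $|\mathcal C|\ge2^{-K}b$, by hypergeometric concentration. Let $\bar g_{\mathcal C}$ be the mean of the $g_i$ over $\mathcal C$. For $A\subseteq\mathcal C$, put $z'_A=b^{-1/2}\sum_{i\in A}(g_i-\bar g_{\mathcal C})$. Given $\mathcal C$, we have $\mathbb E|P(\bar g_{\mathcal C}-\bar g)|^2\le\dim V/|\mathcal C|$. So w.h.p. $Pz'_A=Pz_A+o(1)$ for all $|A|\le R\ell$.

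Condition on all the $S_l$, $n_l$ and $Gu_{S_l}$. This fixes $W=V+\mathrm{span}(a_1,\dots,a_K)$. Each $u_{S_l}$ is constant on $\mathcal C$, so the conditioning on the $Gu_{S_l}$ leaves the law of $(g_i-\bar g_{\mathcal C})_{i\in\mathcal C}$ unchanged. Apply Lemma B.3(i) to the document $\mathcal C$ and rescale. Since $\log|\mathcal C|\sim\log b$, w.h.p.
$$\max_{A\subseteq\mathcal C,\ |A|=j}\langle\theta,z'_A\rangle=j/\ell+o(1)$$
for all unit $\theta\in W$ and all $j\le R\ell$. In particular, $|P_Wz'_A|\le|A|/\ell+o(1)$.

Let $k=|A^\star|\le R\ell$. Let $z$ maximize $Q$ on the ball of radius $k/\ell$, and take $\omega$ and $\hat z$ from Step 2. Let $A$ be the prefix of length $j=\min(k,\lfloor\ell|\hat z|\rfloor)$ of the ranking for $\omega$. By (10), $j/\ell=|\hat z|+O(\gamma)$. We claim that
$$P_Wz'_A=\hat z+O(\gamma).$$
If $|\hat z|<\gamma$, both vectors are $O(\gamma)$. Otherwise, put $\theta=\hat z/|\hat z|$. The set $A$ maximizes the total score among $j$-subsets of $\mathcal C$. So (8) and (10) give $\langle\theta,z'_A\rangle\ge j/\ell-C\gamma^5-o(1)$, and the claim follows from (15).

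Projecting on $V$ gives $Pz_A=P\hat z+O(\gamma)$. By (4), (5), (10) and Theorem 2(a),
$$\mathrm{Prec}(A)\ge Q^*(k/\ell)-C\gamma-o(1)\ge1-\varepsilon-C\gamma-o(1).$$

Choose $K$ so that $C\gamma\le\delta/4$ and $\gamma^8\le\delta/2$. The algorithm tests $O(\sqrt b)$ prefixes, and w.h.p. all its estimates are within $\delta/8$ of the true precisions. Then $A$ passes the test, and every prefix that passes has precision at least $1-\varepsilon-\delta$. Since $|A|\le k$, the theorem follows. ∎

### A.6 Proof of Proposition 2: Failure of the gradient conjecture

We begin with an observation that serves for both examples. Suppose that $H(n,x)=\mathbf 1\{2x/\sqrt b\in\Omega_b\}$, where $\mathbf 1_{\Omega_b}\to\mathbf 1_\Omega$ almost everywhere. Then $F_n(y)$ is the indicator of $(2n/b)\zeta+(2\sigma_n/\sqrt b)y\in\Omega_b$, and so
$$Q(z)\to Q^\circ(z):=\mathbb P(Z+z+\zeta\in\Omega).$$
By (1), the values and the gradients converge uniformly on compact sets. Wherever $\nabla Q^\circ$ does not vanish, the flows therefore converge too. Also, $V=\mathbb R^2$.

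In the present example, $\Omega$ is the positive quadrant and $Q^\circ(z)=\Phi(z_1+\zeta_1)\Phi(z_2+\zeta_2)$. Both partial derivatives are positive everywhere, and $Q^\circ(0)<1-\varepsilon$. Along the flow, the smaller coordinate of $z+\zeta$ grows at speed at least $1/\sqrt2$, because $\Phi'/\Phi$ is decreasing. So the flow reaches $1-\varepsilon$ in finite time.

Theorems 2 and 3 thus apply with some fixed $R$ and $\eta$, and $k=|A|$ has order $\ell$. All the directions $\theta$ that they provide satisfy $\langle\theta,e_1\rangle\le1-c$, where $e_1,e_2$ is the canonical basis.

By symmetry, assume that $\zeta_1<\zeta_2$. The direction $\vartheta$ of $\nabla h(\sqrt b\,\zeta)$ tends to $e_1$, and the conjectured set is $\mathrm{Top}_k(\vartheta)$. By Lemma B.3(i), every $S\subseteq\mathrm{Top}_k(\vartheta)$ satisfies
$$\langle\vartheta,z_S\rangle\ge\rho_k-\rho_{k-|S|}-o(1)=|S|/\ell-o(1).$$
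By (15), $z_S=(|S|/\ell)e_1+o(1)$. For any $D$ with $|D|\le k$ and any unit $\theta$, split $D$ into $D\cap\mathrm{Top}_k(\vartheta)$ and the rest. This gives
$$(1-\langle\theta,e_1\rangle)\,\frac{|D\cap\mathrm{Top}_k(\vartheta)|}\ell\le\frac{|D|}\ell-\langle\theta,z_D\rangle+o(1).$$

For exhaustive Anchors, take $\theta$ from Theorem 2 and $D=\mathrm{Top}_k(\theta)$. The right side is $o(1)$, and $D$ differs from $A$ by $o(\ell)$ words.

For beam search, fix $s>0$ and cut $A$ into blocks of at most $\lceil s\ell\rceil$ consecutively added words. For each of the $O(1/s)$ blocks $D$, let $\theta$ be the velocity of the flow at its start. By Theorem 3, the right side is $O(s^2)+o(1)$. Summing gives $|A\cap\mathrm{Top}_k(\vartheta)|/\ell\le Cs+o(1)$, and $s$ is arbitrary. ∎

### A.7 Proof of Proposition 3: Beam search can be far from optimal

In the notation of Section A.6, take
$$\Omega_b=\Omega=\Big\{x:\max\Big(1+\frac{x_1}{2L}-|x_2|,\ |x_2|-10\Big)>0\Big\}.$$
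This is the positive region of a ReLU network of constant size. The document corresponds to the point $2\zeta$, which lies in $\Omega$ for small $\zeta$.

First let $\zeta=0$. The derivative of $Q^\circ$ in $z_1$ is positive everywhere, and $Q^\circ$ is even in $z_2$. So its flow is $z(t)=te_1$. As $L\to\infty$,
$$Q^\circ(Le_1)\to\mathbb P(|Z_2|<3/2)+\mathbb P(|Z_2|>10)<0.9,$$
whereas $Q^\circ(12e_2)\ge\Phi(2)>0.97$.

Fix a large $L$. By continuous dependence of the flow on $\zeta$, for all small $\zeta$ it exists on $[0,L]$ and stays below the level $0.9$, while still $Q^\circ(12e_2)>0.97$. Theorems 2(a) and 3 conclude the proof. ∎

## B TECHNICAL RESULTS

Let $U_\varrho\varphi(y)=\mathbb E\varphi(\varrho y+\sqrt{1-\varrho^2}Z)$, and let $\varphi=\sum_p\varphi^{(p)}$ be the Hermite expansion, so that $U_\varrho\varphi=\sum_p\varrho^p\varphi^{(p)}$. If $X,X'$ are $\varrho$-correlated standard Gaussian vectors and $\varphi$ takes values in a Euclidean space, then
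$$\mathbb E\langle\varphi(X),\varphi(X')\rangle=\sum_p\varrho^p\|\varphi^{(p)}\|_2^2.\tag{11}$$

Besides Gaussian concentration and Hoeffding's (1963) inequality, with or without replacement, we use three classical results.

- **Hypercontractivity** (Nelson, 1973). If $p,q\ge2$ and $\varrho^2(q-1)\le p-1$, then $\|U_\varrho\varphi\|_q\le\|\varphi\|_p$. In particular, $\|\varphi^{(j)}\|_q\le q^{j/2}\|\varphi^{(j)}\|_2$.
- **Pisier's inequality** (Pisier, 1986). For smooth $\varphi$ and $q\ge2$, we have $\|\varphi(Z)-\mathbb E\varphi(Z)\|_q\le2\sqrt q\,\|\,|\nabla\varphi(Z)|\,\|_q$.
- **The geometric Brascamp–Lieb inequality** (Barthe, 1998; Bennett et al., 2008, Proposition 2.8). Let finitely many unit vectors $u_j\in\mathbb R^b$ and weights $t_j>0$ satisfy $\sum_jt_ju_ju_j^\top\preceq\mathrm{Id}$. Then, for bounded measurable $\varphi_j\ge0$,
$$\mathbb E\prod_j\varphi_j(Gu_j)^{t_j}\le\prod_j\big(\mathbb E\varphi_j(Z)\big)^{t_j}.\tag{12}$$

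To obtain (12) from the usual statement, complete the sum to $\mathrm{Id}$ using constant functions, and multiply every function by the Gaussian density.

### B.1 Subsampling a Gaussian document

The next lemma says that the perturbed samples concentrate like an average of order $b$ independent variables, in any dimension and for any classifier.

**Lemma B.1 (Concentration of the sampling).** *Partition $[b]$ into blocks. Let $T$ be uniform among the sets with a prescribed number of words in each block, with total size $n\in[b/4,3b/4]$. Assume that $\bar u=\mathbb Eu_T$ satisfies $|\bar u|^2\le1/2$. Then $X=\mathbb E_Tf(T)-\Psi_n(\bar u)$ satisfies*
$$\mathbb E\big[e^{tX}\,\big|\,\text{block sums of the }g_i\big]\le e^{t^2/b}\qquad\text{for all }t\in\mathbb R.$$

*Proof.* The vector $\bar u$ is constant on each block, and $u_T-\bar u$ sums to zero on each block. Hence $|u_T-\bar u|=a:=(1-|\bar u|^2)^{1/2}$. Put $u'_T=(u_T-\bar u)/a$. The block sums determine $G\bar u$ and are independent of the family $(Gu'_T)_T$.

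Consider a block of size $m\ge2$ in which a fraction $\pi$ of the words is kept. There, the covariance of $\mathbf 1_T$ is $\pi(1-\pi)m/(m-1)$ times a projection. Thus $\mathrm{Cov}(\mathbf 1_T)\preceq\frac12\mathrm{Id}$. Since $\sigma_n^2\ge3b/16$, we get $\mathbb E\,u'_Tu_T'^\top\preceq(6/b)\mathrm{Id}$.

Let $\varphi(y)=F_n(G\bar u+ay)$. Apply (12) with weights $(b/6)\mathbb P(T)$ to the function $e^{6t\varphi/b}$, and then use Hoeffding's lemma. Conditionally on the block sums,
$$\mathbb Ee^{t\,\mathbb E_Tf(T)}\le\big(\mathbb Ee^{6t\varphi(Z)/b}\big)^{b/6}\le\exp\Big(t\,\mathbb E\varphi(Z)+\frac{3t^2}{4b}\Big).$$
Finally, $\mathbb E\varphi(Z)=\Psi_n(\bar u)$. ∎

### B.2 Dimension reduction in high moments

For $F:\mathbb R^r\to[0,1]$ and $\alpha\in[1/3,2/3]$, define
$$a_{F,\alpha}(y)=\mathbb E\big[Z\,F(\alpha y+\sqrt{1-\alpha^2}Z)\big],\qquad M_{F,\alpha}=\mathbb E\,a_{F,\alpha}(Z)a_{F,\alpha}(Z)^\top.$$
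Then $|a_{F,\alpha}|\le1$, so $M_{F,\alpha}$ has trace at most $1$. Integration by parts gives $\nabla Q_F(z)=(1-\alpha^2)^{-1/2}\,\mathbb Ea_{F,\alpha}(Z+z/\alpha)$. The density of $Z+z/\alpha$ relative to $Z$ has $L^2$ norm $e^{|z|^2/(2\alpha^2)}$. By Cauchy–Schwarz, for all $\theta\in\mathbb R^r$,
$$|\langle\theta,\nabla Q_F(z)\rangle|\le2e^{5|z|^2}\langle\theta,M_{F,\alpha}\theta\rangle^{1/2}.\tag{13}$$

We call a subspace $W$ *$d$-adapted* to $F$ if it contains $d$ leading orthonormal eigenvectors of $M_{F,1/2}$ (all of them if $r\le d$). The compression of $M_{F,1/2}$ to $W^\perp$ then has operator norm at most $1/d$ and trace at most $1$. Therefore
$$\|P_{W^\perp}M_{F,1/2}P_{W^\perp}\|_{\rm HS}^2\le\frac1d,\qquad|P_{W^\perp}\nabla Q_F(z)|\le\frac{2e^{5|z|^2}}{\sqrt d}.\tag{14}$$

**Lemma B.2 (Few directions matter).** *For every $L\ge1$ there are $c,C>0$, depending only on $L$, such that the following holds for all $F$, all $q\ge16L^2$ and all $|x|,|x'|\le L/\sqrt q$.*

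*(i) If $W$ is $d$-adapted to $F$ and $\max(d,\dim W)\le q$, then $\|\Psi_F(x)-Q_F(P_WGx)\|_q\le Cd^{-c}$.*

*(ii) $\|\Psi_F(x)-\Psi_F(x')\|_q\le C(\sqrt q\,|x-x'|)^c$.*

*Proof.* (i) We may assume that $x\ne0$. Put $\alpha=|x|$, $\beta=2\alpha$ and $Y=Gx/\alpha$. Then $Y$ is standard Gaussian and $\Psi_F(x)=U_\alpha F(Y)$. Let $a=P_{W^\perp}a_{F,1/2}$. Since $U_\alpha=U_\beta U_{1/2}$,
$$P_{W^\perp}\nabla U_\alpha F=\frac\beta{\sqrt3}\,U_\beta a.$$

We first show that $U_\beta a$ is small in $L^q$. Given $Y$, let $X,X'$ be independent copies of $\beta Y+\sqrt{1-\beta^2}Z$, and put $\Theta=\langle a(X),a(X')\rangle$. Then $|\Theta|\le1$ and
$$|U_\beta a(Y)|^2=\mathbb E[\Theta\mid Y].$$
The vectors $X,X'$ are $\beta^2$-correlated. Applying (11) to the matrix-valued function $aa^\top$, and then (14), we obtain
$$\mathbb E\Theta^2\le\frac1d+\beta^2\le\frac{1+4L^2}d.$$

The standard Gaussian vector $S=(X+X')/\sqrt{2+2\beta^2}$ has correlation $\varrho$ with $Y$, where $\varrho^2\le2\beta^2\le8L^2/q$. The difference $X-X'$ is independent of $(S,Y)$. Hence $\mathbb E[\Theta\mid Y]$ is obtained by applying $U_\varrho$ to the function $\mathbb E[\Theta\mid S=\cdot\,]$. Hypercontractivity with $p=1+8L^2$ gives
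$$\big\|\,|U_\beta a(Y)|^2\big\|_q\le\|\Theta\|_p\le(\mathbb E\Theta^2)^{1/p}\le Cd^{-1/p}.$$

Now apply Pisier's inequality in the variable $P_{W^\perp}Y$, and integrate over $P_WY$. Since $\beta\sqrt q\le2L$,
$$\big\|U_\alpha F(Y)-\mathbb E[U_\alpha F(Y)\mid P_WY]\big\|_q\le Cd^{-1/(2p)}.$$
The conditional expectation equals $\mathbb E_ZF(P_WGx+\sqrt{1-\alpha^2}P_WZ+P_{W^\perp}Z)$. By Pinsker's inequality, it differs from $Q_F(P_WGx)$ by at most $\alpha^2\sqrt{\dim W}\le L^2/\sqrt d$. This proves (i).

(ii) Put $\beta=2L/\sqrt q$, $y=x/\beta$ and $y'=x'/\beta$, so that $|y|,|y'|\le1/2$. By (11), $\mathbb E\Psi_F(y)\Psi_F(y')=\sum_j\|F^{(j)}\|_2^2\langle y,y'\rangle^j$. Therefore
$$\|\Psi_F(y)-\Psi_F(y')\|_2^2=\sum_{j\ge1}\|F^{(j)}\|_2^2\,|y^{\otimes j}-y'^{\otimes j}|^2\le|y-y'|^2,$$
because $|y^{\otimes j}-y'^{\otimes j}|\le j2^{1-j}|y-y'|$. As a function of the Gaussian matrix $G$, we have $\Psi_F(x)=U_\beta\Psi_F(y)$, and likewise for $x'$. Hypercontractivity with $p=1+4L^2$, together with $0\le\Psi_F\le1$, gives $\|\Psi_F(x)-\Psi_F(x')\|_q\le|y-y'|^{2/p}$. ∎

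### B.3 Extreme words

Let $\theta$ be a unit vector and $\rho,\tau\ge0$. Expanding the square shows that
$$|y|\le\rho+\tau\ \text{ and }\ \langle\theta,y\rangle\ge\rho-\tau\quad\Longrightarrow\quad|y-\rho\theta|^2\le4\rho\tau+\tau^2.\tag{15}$$

Let $X_{(1)}\ge\dots\ge X_{(b)}$ be the order statistics of $b$ independent standard Gaussians, and set $\rho_k=b^{-1/2}\sum_{i\le k}\mathbb EX_{(i)}$.

**Lemma B.3 (Displacements fill a ball).** *Fix $R\ge1$. Uniformly in $k\le R\ell$, we have $\rho_k=k/\ell+o(1)$. Let $W$ be a deterministic subspace with $1\le\dim W\le b^{1/15}$. W.h.p., for all $k\le R\ell$ and all unit $\theta\in W$:*

*(i) $|\langle\theta,z_{\mathrm{Top}_k(\theta)}\rangle-\rho_k|\le2b^{-1/5}$. Consequently, $|P_Wz_A|\le\rho_k+2b^{-1/5}$ whenever $|A|=k$.*

*(ii) For every $t\in[-\rho_k,\rho_k]$, some $A$ of length $k$ has $|P_Wz_A-t\theta|\le Cb^{-1/10}$.*

*(iii) If $|A|=k$ and $\langle\theta,z_A\rangle\ge\rho_k-o(1/\log b)$, then $|A\setminus\mathrm{Top}_k(\theta)|=o(\ell)$.*

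*Proof.* Put $S_k(\theta)=\max_{|A|=k}\langle\theta,z_A\rangle=\langle\theta,z_{\mathrm{Top}_k(\theta)}\rangle$. For unit $\theta$, this variable is nonnegative and has mean $\rho_k$.

The standard bound on Gaussian maxima gives $\rho_k\le k\sqrt{2\log(eb/k)/b}$, which is $k/\ell+o(1)$ uniformly in $k\le R\ell$. Conversely, fix $\gamma\in(0,1)$. The number of scores $\langle\theta,g_i\rangle$ above $(1-\gamma)\sqrt{\log b}$ is binomial, with mean $b^{1-(1-\gamma)^2/2-o(1)}\gg\ell$. The average score is $o(1)$ w.h.p. Hence $\rho_k\ge(1-\gamma-o(1))k/\ell$, and $\gamma$ is arbitrary.

(i) We prove this for all $k\le2R\ell$. The variable $S_k(\theta)$ is a $b^{-1/4}$-Lipschitz function of $G^\top\theta$. So it deviates from $\rho_k$ by more than $b^{-1/5}$ with probability at most $2\exp(-b^{1/10}/2)$. Take a union bound over $k$ and over a $(1/b)$-net of the unit sphere of $W$, of size at most $(3b)^{\dim W}$. On $W$, the support function $S_k$ is Lipschitz, with constant equal to its supremum on the sphere. That supremum is therefore at most $(\rho_k+b^{-1/5})/(1-1/b)$, and the estimate extends from the net to the sphere.

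(ii) By (i) and (15), $P_Wz_{\mathrm{Top}_j(\theta)}=\rho_j\theta+O(b^{-1/10})$. The disjoint union $A=\mathrm{Top}_j(\theta)\cup\mathrm{Top}_{k-j}(-\theta)$ thus satisfies
$$P_Wz_A=(\rho_j-\rho_{k-j})\theta+O(b^{-1/10}).$$
As $j$ runs from $0$ to $k$, the coefficient moves from $-\rho_k$ to $\rho_k$ in steps of size $O(1/\ell)$.

(iii) Write $X_{(i)}=\psi(E_{(i)})$, where $\psi(t)=\Phi^{-1}(1-e^{-t})$ and the $E_{(i)}$ are decreasing exponential order statistics. The variable $i(E_{(i)}-E_{(i+1)})$ is standard exponential. The Mills ratio bound gives $\psi'\ge1/(1+\max(\psi,0))$. With probability at least $e^{-1}-o(1)$, we have both $E_{(i)}-E_{(i+1)}\ge1/i$ and $X_{(1)}\le2\sqrt{\log b}$. Therefore
$$\mathbb E[X_{(i)}-X_{(i+1)}]\ge\frac c{i\sqrt{\log b}}.$$
For $j\le k\le R\ell$, summing these bounds gives
$$2\rho_k-\rho_{k-j}-\rho_{k+j}=\frac1{\sqrt b}\sum_{i=k-j+1}^k\mathbb E[X_{(i)}-X_{(i+j)}]\ge\frac{c\,(j/\ell)^2}{\log b}.$$

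Now let $j=|A\setminus\mathrm{Top}_k(\theta)|$. The intersection and the union of $A$ and $\mathrm{Top}_k(\theta)$ have sizes $k-j$ and $k+j$. Hence
$$\langle\theta,z_A\rangle+S_k(\theta)\le S_{k-j}(\theta)+S_{k+j}(\theta).$$
By (i) and the hypothesis, $2\rho_k-\rho_{k-j}-\rho_{k+j}\le o(1/\log b)$. So $j=o(\ell)$. ∎
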